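# PERMUTATION TRACKING WITH LOW-RANK TRANSITIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many Householder factors per token a linear recurrent network needs to track a product of permutations of $n$ objects. This number $k$ is the main design parameter of DeltaProduct, and $k=1$ is DeltaNet. Known constructions use one layer with $k=n-1$, three layers with $k=2$, or four layers with $k=1$. We determine the optimal $k$ for every $n\ge3$ and every depth, for networks with bounded states and continuous maps between layers. One layer needs exactly $2\lfloor(n-1)/2\rfloor$ factors. Two layers need one factor if $n\le5$ and two otherwise. Three layers need one. The lower bounds allow arbitrary width, heads, gates, convolutions, additive inputs and nonlinear decoders. We also show that, for networks with finitely many exact states and no convolution, the known depths three and four are optimal for large $n$. The main tool is the cycle formula for the rank perturbation caused by a permutation. We prove that, on a long cycle of odd length, no compact extension of the symmetric group can beat this formula.

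## 1 Introduction

Linear recurrent neural networks process a sequence with constant memory and can be trained in parallel. Their efficiency comes from structured transition matrices, which also limit what they can compute. The standard test of these limits is *permutation tracking*: read $x_1,x_2,\dots\in S_n$ and output $\pi_t=x_t\cdots x_1$ at every time $t$.

DeltaNet (Yang et al., 2024) and DeltaProduct (Siems et al., 2025) use transitions of the form

$$A=\gamma\prod_{i=1}^k(I-\beta_iu_iu_i^\top),\qquad \gamma\in[0,1],\quad\beta_i\in[0,2],\quad\|u_i\|=1.\tag{1}$$

We ask for the least $k$ with which $L$ layers can track $S_n$.

**Practical applications.** Permutation tracking models the movement of values among program variables and of entities in a text (Merrill et al., 2024). The cost of the recurrence grows linearly in both $k$ and $L$, so a designer needs to know when one can replace the other.

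**Relationship to matrix recovery with unknown correspondence.** Tang et al. (2021) recover a shuffled low-rank matrix by measuring how much a permutation raises its rank. Their analysis rests on the fact that $\operatorname{rank}(P-I)$ is the number of moved points minus the number of nontrivial cycles. We use this quantity as a computational cost, since (1) differs from a scalar matrix by rank at most $k$.

**Related works.** Grazzi et al. (2025) track $S_n$ in one layer with $k=n-1$. Siems et al. (2025) observe that rotation groups can save a factor, as happens for $S_4$. Adapting the block construction of Peng et al. (2025), they also track $S_n$ with $(L,k)=(3,2)$ and $(4,1)$. Siems et al. (2026) study the expressivity of Kimi Delta Attention, a diagonal-plus-rank-one layer, and use block constructions of the same kind.

On the negative side, Sarrof et al. (2024) and Grazzi et al. (2025) use constant inputs to rule out parity and modular counting under restrictions on the eigenvalues. Howe (2026) and Fujii and Yamakita (2026) note the bound $k\ge\operatorname{rank}(P-I)$ when the network realizes a given representation. However, a network need not realize any representation of the group, and Section 2 shows that avoiding one can lower $k$. To our knowledge, the optimal $k$ for general $n$ and the optimal depths were open. We claim no priority for isolated small cases such as $S_5$.

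Our proofs borrow compactness arguments from automata with isolated cut points (Rabin, 1963), minimal group extensions from Feit and Tits (1978), and the Cantor encoding of Siegelmann and Sontag (1995).

**Contributions of this work.** We characterize one-layer tracking of any finite group and evaluate the characterization exactly for $S_n$. We remove one layer from each of the two deep constructions and prove that no further layer can go when $n\ge6$. We also show that this saving is impossible with finitely many exact states, for large $n$.

**Outline.** Section 2 states the results and Section 3 gives the constructions. Section 4 compares them with reported experiments, and Section 5 concludes. The lower bounds are proved in the Appendix.

**Notations.** $P_\pi$ is the matrix of a permutation $\pi$, and $A_n$ is the alternating group. The *standard representation* is the restriction of $P_\pi$ to $\mathbf 1^\perp$. A *contraction* has operator norm at most one. The *moved space* of a group of orthogonal maps is the orthogonal complement of its fixed vectors. Its dimension is at most the sum of $\operatorname{rank}(g-I)$ over any set of generators.

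## 2 Permutation Tracking via a Low-rank Model

**How much rank does a permutation cost?** Let $h(\pi)$ count the points moved by $\pi$, and let $c(\pi)$ count its cycles of length at least two.

**Proposition 1.** *We have $\operatorname{rank}(P_\pi-I)=h(\pi)-c(\pi)\le n-1$. For even $n\ge4$, the representation $\rho(\pi)=\operatorname{sgn}(\pi)P_\pi|_{\mathbf 1^\perp}$ is faithful and satisfies $\operatorname{rank}(\rho(\pi)-I)\le n-2$ for all $\pi$.*

By the Cartan–Dieudonné theorem, an orthogonal map $g$ is a product of $\operatorname{rank}(g-I)$ reflections. So $2\lfloor(n-1)/2\rfloor$ factors suffice to multiply permutations directly. To ask whether a network can do better, we fix the model.

**Definition 1.** A *layer* receives vectors $y_t$ and forms a zero-padded window $\bar y_t=(y_{t-\nu+1},\dots,y_t)$. It has finitely many heads with matrix states, and computes

$$H_t^j=A^j(\bar y_t)H_{t-1}^j+B^j(\bar y_t),\qquad y'_t=\psi(H_t^1,\dots,H_t^J,\bar y_t).$$

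The initial states are fixed, and every value of $A^j$ has the form (1). An *$(L,k)$-network* is a stack of $L$ layers whose first input is the one-hot token. It *tracks* a finite group $G$ if, on every word over $G$, each output is within $1/3$ in maximum norm of the one-hot vector of $x_t\cdots x_1$.

Arithmetic is exact, and we make two standing assumptions.

**Assumption 1.** The states are bounded over all input words.

**Assumption 2.** The maps $A^j,B^j,\psi$ are continuous on the closure of the arguments that occur.

Both hold automatically when there are finitely many reachable states. Some condition like Assumption 2 is necessary, since a discontinuous decoder could read the entire history from one real number.

**From representations to covers.** The next notion describes what one layer can do.

**Definition 2.** A *cover* of $G$ is a compact group $K\subseteq O(V_1)\times\dots\times O(V_J)$ with a continuous surjective homomorphism $\varphi:K\to G$. An element $g$ is a *lift* of $\varphi(g)$. Its *cost* is $\max_j\operatorname{rank}(g_j-I)$.

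**Proposition 2.** *A $(1,k)$-network can track $G$ if and only if $G$ has a cover in which every element has a lift of cost at most $k$.*

Covers can be cheaper than representations. In any faithful real representation of the quaternion group $Q_8$, the element $-1$ costs at least four. Now let $R$ be a quarter turn and $D$ a reflection of the plane. In $O(2)\times O(2)$, the elements $a=(R,I)$ and $b=(D,R)$ generate the group $\langle a,b\mid a^4=b^4=1,\ bab^{-1}=a^{-1}\rangle$. This group maps onto $Q_8$, and all its costs are at most two.

Our main technical result excludes such savings for a long cycle.

**Proposition 3.** *Let $n\ge3$ be odd. In every cover of $S_n$, every lift of an $n$-cycle has cost at least $n-1$.*

**The trade-off between rank and depth.** Let $k_L(n)$ be the least $k\ge1$ for which an $(L,k)$-network tracks $S_n$.

**Theorem 1.** *For every $n\ge3$,*

$$k_1(n)=2\left\lfloor\frac{n-1}2\right\rfloor,\qquad k_2(n)=\begin{cases}1,&n\le5,\\2,&n\ge6,\end{cases}\qquad k_L(n)=1\quad(L\ge3).$$

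**Corollary 1.** *Replace (1) by arbitrary contractions that are a diagonal matrix plus a matrix of rank at most $k$. If one layer tracks $S_n$, then $k\ge\lfloor(n-1)/2\rfloor$.*

**Theorem 2.** *Fix $k$, and consider networks with $\nu=1$ and finitely many reachable states. For all sufficiently large $n$, the least depth at which such a network tracks $S_n$ is four if $k=1$ and three if $k\ge2$.*

**Remark 1.** Every finite group embeds in a symmetric group. Hence three DeltaNet layers, or two DeltaProduct layers with $k=2$, track any finite group.

**Remark 2.** For fixed $k$ and large $n$, the optimal depths in the two theorems differ by exactly one. The saving comes from a single head with exponentially decaying memory.

## 3 Algorithm

This section proves the upper bounds. All constructions use $\nu=1$, $\gamma=1$ and ordinary delta-rule steps $H\mapsto(I-\beta uu^\top)H+\beta uv^\top$. Unused factors have $\beta=0$, and each layer passes its input on to the next.

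**Baseline algorithm.** Take $H_0=I$ and $H_t=\rho(x_t)H_{t-1}$. Here $\rho$ is the permutation representation for odd $n$ and the representation of Proposition 1 for even $n$. This gives the upper bound on $k_1(n)$.

**Spreading a product over a block.** Put $m=n-1$. The following accumulator is the one used by Peng et al. (2025) and Siems et al. (2025). It needs one reflection per token.

> **Algorithm 1.** Start with $H_0=I$. At time $t=bm+i$, where $1\le i\le m$:
>
> 1. Receive $i$ and the last $2m$ tokens. Missing tokens count as the identity.
> 2. By a fixed rule, write $x_{bm}\cdots x_{(b-1)m+1}=\tau_m\cdots\tau_1$, where each $\tau_l$ is a transposition or the identity.
> 3. Set $H_t=P_{\tau_i}H_{t-1}$.
> 4. Output the permutation with matrix $P_{x_t\cdots x_{bm+1}\tau_m\cdots\tau_{i+1}}H_t$.

By induction $H_{bm}=P_{\pi_{(b-1)m}}$ for $b\ge1$, so the output is correct. It remains to supply a clock and the recent tokens.

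**The clock.** With $k=2$, one head rotates the plane by $2\pi/m$ at every step. With $k=1$, we use two layers, as in Grazzi et al. (2025). The first computes $(-1)^t$. The second alternates two reflections whose product is the rotation by $2\pi/m$. Its matrix state determines $t$ modulo $2m$.

**Remembering tokens without a clock.** The earlier constructions add a layer after the clock, which overwrites row $t\bmod 2m$ of its state with $x_t$. This gives the upper bounds in Theorem 2.

We instead put one more head in the first layer:

$$H_0=0,\qquad H_t=\tfrac13H_{t-1}+\tfrac23e_{x_t}^\top.\tag{2}$$

This is a delta-rule step with $u=1$ and $\beta=2/3$. The ternary digits of coordinate $x$ record the times at which $x$ occurred. Histories that differ within the last $2m$ tokens give states at distance at least $3^{-2m}$. These tokens are therefore a continuous function on the closure of the reachable states. Algorithm 1 now runs with $(L,k)=(2,2)$ and with $(L,k)=(3,1)$.

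**Two DeltaNet layers for $n\le5$.** It suffices to treat $S_5$. The first layer has three heads: the memory (2), the parity of $t$, and the sign of $\pi_t$. Let $a_t=\pi_t$ if $\pi_t$ is even, and $a_t=(1\,2)\pi_t$ otherwise. The first layer determines $a_{t'}a_{t''}^{-1}$ for all $t-4\le t''\le t'\le t$.

Identify $A_5$ with the rotation group of the icosahedron. Each $a_{2b}a_{2b-2}^{-1}$ is then a product of two reflections of $\mathbb R^3$. The second layer applies them at times $2b+1$ and $2b+2$. As in Algorithm 1, the decoder completes the product to obtain $a_t$, and hence $\pi_t$.

**Remark 3.** The head (2) does not need growing precision. Rounding errors of at most $3^{-2m}/4$ per step accumulate to less than half the separation. All other heads have finitely many states.

## 4 Comparison with Experiments

We ran no new experiments. Table 1 lists the first values in Theorem 1.

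**Table 1.** Least number of Householder factors.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| One layer | 2 | 2 | 4 | 4 | 6 | 6 | 8 |
| Two layers | 1 | 1 | 1 | 2 | 2 | 2 | 2 |
| Three layers | 1 | 1 | 1 | 1 | 1 | 1 | 1 |

Siems et al. (2025) report that one trained layer extrapolates on $S_3,S_4,S_5$ with $2,2,4$ factors. These are the optimal values.

## 5 Conclusion

We have determined the number of Householder factors needed for permutation tracking at every depth. Several limits remain. The lower bounds do not cover unbounded states, or networks that exploit rounding as a nonlinearity. Corollary 1 is tight only up to a factor of two, and the threshold on $n$ in Theorem 2 is not explicit. The deep constructions use large decoders, and we do not know whether training finds them.

## References

- H. Blichfeldt. *Finite Collineation Groups*. 1917.
- A. Borel, G. Mostow. On semi-simple automorphisms of Lie algebras. *Ann. Math.*, 1955.
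- A. Borel, J.-P. Serre. Théorèmes de finitude en cohomologie galoisienne. *Comment. Math. Helv.*, 1964.
- J. Conway et al. *Atlas of Finite Groups*. 1985.
- W. Feit, J. Tits. Projective representations of minimum degree of group extensions. *Canad. J. Math.*, 1978.
- H. Fujii, M. Yamakita. Non-commutative state tracking with input-dependent low-rank updates in Mamba-3. arXiv:2609.28273, 2026.
- R. Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. *ICLR*, 2025.
- R. Guralnick, J. Saxl. Generation of finite almost simple groups by conjugates. *J. Algebra*, 2003.
- K. Hofmann, P. Mostert. *Elements of Compact Semigroups*. 1966.
- G. Howe. The automaton underneath. arXiv:2609.18966, 2026.
- P. Kleidman, M. Liebeck. *The Subgroup Structure of the Finite Classical Groups*. 1990.
- A. Kleshchev, P. Tiep. On restrictions of modular spin representations of symmetric and alternating groups. *Trans. AMS*, 2004.
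- W. Merrill, J. Petty, A. Sabharwal. The illusion of state in state-space models. *ICML*, 2024.
- B. Peng et al. RWKV-7 "Goose" with expressive dynamic state evolution. 2025.
- M. Rabin. Probabilistic automata. *Information and Control*, 1963.
- R. Rasala. On the minimal degrees of characters of $S_n$. *J. Algebra*, 1977.
- Y. Sarrof, Y. Veitsman, M. Hahn. The expressive capacity of state space models. *NeurIPS*, 2024.
- H. Siegelmann, E. Sontag. On the computational power of neural nets. *JCSS*, 1995.
- J. Siems et al. DeltaProduct: Improving state-tracking in linear RNNs via Householder products. *NeurIPS*, 2025.
- J. Siems et al. Complex KDA: Understanding and enhancing the expressivity of Kimi Delta Attention. arXiv:2609.24797, 2026.
- Z. Tang, T.-H. Chang, X. Ye, H. Zha. Low-rank matrix recovery with unknown correspondence. arXiv:2110.07959, 2021.
- S. Yang et al. Parallelizing linear transformers with the delta rule over sequence length. *NeurIPS*, 2024.

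## A Appendix

### A.1 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The fixed vectors of $P_\pi$ are those constant on cycles, which gives the formula.

Let $n$ be even. An even permutation is not an $n$-cycle, so it fixes a nonzero vector of $\mathbf1^\perp$. An odd permutation has a cycle of even length, and it negates the alternating vector on that cycle. In both cases $\rho(\pi)$ fixes a nonzero vector. Finally, $P_\pi|_{\mathbf1^\perp}=-I$ would give $\operatorname{tr}P_\pi=2-n<0$, so $\rho$ is faithful. ∎

Now consider any network that tracks $G$. Write its configuration as $(s,H)$. Here $H$ collects the states of the last layer, and $s$ collects all earlier states and all windows. Let $\Sigma$ be the closure of the configurations reached by nonempty words, and let $\Omega$ be its projection to $s$. Both are compact, and tokens act on them continuously. The output defines a continuous map $\lambda:\Sigma\to G$ with $\lambda(x\cdot\sigma)=x\lambda(\sigma)$.

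Reading a word $w$ from $s$ leads to a point $w\cdot s$ and applies an affine map $T_{w,s}$ to $H$. Its linear part is a contraction in each head. These maps lie in a compact set, because each sends some point of a fixed bounded set into that set.

Let $\pi(w)$ be the product of $w$. Call $(T,\pi)$ an *arrow* from $s$ to $s'$, with *label* $\pi$, if $(s',T,\pi)$ is a limit of triples $(w\cdot s,T_{w,s},\pi(w))$. By continuity,

$$\lambda(s',TH)=\pi\,\lambda(s,H)\qquad\text{whenever }(s,H)\in\Sigma.\tag{3}$$

Arrows compose. To see this, first fix a word approximating the second arrow. Its action is continuous in the starting point, so it may be preceded by any sufficiently accurate approximation of the first arrow.

Choose a minimal nonempty closed invariant set $\Omega_0\subseteq\Omega$ and a point $s_0\in\Omega_0$. Every orbit in $\Omega_0$ is dense in it, so there is an arrow between any two of its points. The arrows from $s_0$ to itself form a compact semigroup $\mathcal M$. Every compact semigroup has an idempotent $e$ such that $\Gamma=e\mathcal Me$ is a compact group (Hofmann and Mostert, 1966).

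In head $j$, the linear part of $e$ is an idempotent contraction. It is therefore the orthogonal projection onto a subspace $V_j$.

**Lemma 1.** *Taking linear parts embeds $\Gamma$ in $\prod_jO(V_j)$. With the label map, $\Gamma$ is thus a cover of a subgroup of $G$.*

*Proof.* On $V_j$, each element and its inverse are contractions, so they are orthogonal. An element with the same linear part as $e$ acts as a translation on the range of the affine map of $e$. Compactness forces this translation to vanish, so the element has the same affine map as $e$. By (3) it also has the same label. The embedding is a continuous injection of a compact group, hence a homeomorphism onto its image. ∎

**Lemma 2.** *Let $x$ be a token, and suppose that $x^{rm}\cdot s_0$ converges as $m\to\infty$. Then $x^r$ has a lift $g\in\Gamma$ with*

$$g_j=\iota_j^\top\widetilde A_j\iota_j,\tag{4}$$

*where $\iota_j$ is an isometric embedding and $\widetilde A_j$ is a product of $r$ transitions of head $j$. For transitions of the form (1), the cost of $g$ is at most $rk$.*

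*Proof.* The limit $s_x\in\Omega_0$ is fixed by the word $x^r$, which therefore gives an arrow $\ell$ from $s_x$ to itself. A subsequence with $m$ divisible by $|G|$ gives an arrow $p:s_0\to s_x$ with trivial label. Choose any arrow $q:s_x\to s_0$, and put

$$a=eqpe,\qquad b=eq\ell pe,\qquad g=a^{-1}b.$$

The label of $g$ is $x^r$.

Let $\iota_j$ be the linear part of $p$ restricted to $V_j$, and let $\omega_j$ be the linear part of $a^{-1}eq$. Both are contractions, and $\omega_j\iota_j=I$. Hence $\iota_j$ is an isometry and $\iota_j\omega_j$ is an orthogonal projection. It follows that $\omega_j=\iota_j^\top$, which proves (4).

Under (1), $\operatorname{rank}(g_j-\gamma I)\le rk$ for some $\gamma\in[0,1]$. If $\gamma=1$, we are done. Otherwise $g_j-\gamma I$ is invertible, so $\dim V_j\le rk$. ∎

**Proof of Proposition 2.** With one layer, $s$ is a window of tokens. Lemma 2 therefore applies to every $x$ with $r=1$.

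Conversely, given a cover, let each token multiply the states by its chosen lift, starting from the identity. Each block of the lift is a product of at most $k$ reflections. The states stay in $K$, and $\varphi$ is a continuous decoder. ∎

### A.2 Proof of Proposition 3

Besides basic Sylow and Clifford theory, we use the following published facts.

- **(F1)** A compact Lie group has a finite subgroup meeting every component (Borel and Serre, 1964). A finite-order automorphism of a compact connected Lie group preserves a maximal torus (Borel and Mostow, 1955).
- **(F2)** For $n\ge9$, a nontrivial irreducible representation of $A_n$ over any field has dimension at least $n-2$ (Kleidman and Liebeck, 1990, Proposition 5.3.7).
- **(F3)** The Schur multiplier of $A_n$ has order six for $n=7$ and order two for $n\ge8$. For odd $n\ge9$, an irreducible complex representation of the double cover $2.A_n$ with dimension in $[2,2n-6]$ is the standard representation, with two exceptions. For $n=9$ there are the two half-spin representations of dimension 8. For $n=11$ there are faithful representations of dimension 16. Indeed, the other representations of $A_n$ have dimension at least $n(n-3)/4$ (Rasala, 1977), and faithful ones of $2.A_n$ have dimension at least $2^{(n-3)/2}$ (Kleshchev and Tiep, 2004; Conway et al., 1985).
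- **(F4)** No finite subgroup of $GL_3(\mathbb C)$ has $A_7$ as a quotient (Blichfeldt, 1917).

**Lemma 3.** *Let $\varphi$ map a group onto a nonabelian simple group, or onto $S_n$ with $n\ge5$. If the intersection of finitely many normal subgroups lies in $\ker\varphi$, then one of them does. In particular, a cover of such a group factors through one block $O(V_j)$.*

*Proof.* Otherwise the image of each subgroup contains the simple group, respectively $A_n$. That group is perfect, so it also lies in the image of the iterated commutator of the subgroups. But this commutator lies in their intersection. ∎

**Lemma 4.** *Suppose a compact subgroup of $SO(4)$ maps continuously onto a nonabelian finite simple group. Then that group is $A_5$, and any two plane rotations through the same angle have conjugate images in it.*

*Proof.* The double cover $SO(4)\to SO(3)\times SO(3)$ has central kernel. It sends a plane rotation through $\theta$ to a pair of rotations through $\theta$. By Lemma 3, the given map factors through a closed subgroup of one copy of $SO(3)$. Such a subgroup is connected, solvable or icosahedral, so here it is icosahedral. In that group the angle determines the conjugacy class. ∎

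**Lemma 5.** *Let $K\subseteq O(V)$ cover $G$, and let $g\in K$. Some finite subgroup of $K$ covers $G$ and contains a lift of $\varphi(g)$ whose cost is at most that of $g$.*

*Proof.* Elements of finite order are dense in the closure of $\langle g\rangle$, and they fix every vector fixed by $g$. So we may assume that $g$ has finite order.

By (F1), $g$ normalizes a maximal torus $T$ of the identity component. Maximal tori are conjugate, so the normalizer of $T$ meets every component of $K$. By (F1) again, this normalizer is $TF$ for a finite group $F$. In particular, $F$ covers $G$.

Write $g=tf$ with $t\in T$ and $f\in F$. The Lie algebra of $T$ is the sum of the kernel and the image of $I-\operatorname{Ad}f$. Hence $t=t_0sfs^{-1}f^{-1}$ with $s,t_0\in T$ and $t_0$ commuting with $f$. Then $g=s(t_0f)s^{-1}$, so $t_0$ has finite order, say $r$. The finite group $s\{z\in T:z^r=1\}Fs^{-1}$ has the required properties. ∎

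Recall that an irreducible complex linear group is *primitive* if it permutes the summands of no nontrivial direct sum decomposition. Its abelian normal subgroups then consist of scalars.

**Lemma 6.** *Let $n\ge9$ be odd and $d\le2n-6$. Let $F\subseteq GL_d(\mathbb C)$ be finite and primitive, with a nilpotent normal subgroup $M$ such that $F/M\cong A_n$. Then $M$ consists of scalars.*

*Proof.* Let $Z\subseteq M$ be the group of scalars in $F$, and suppose $M\ne Z$. Choose a minimal normal subgroup $E/Z$ of $F/Z$ inside the center of $M/Z$. It is an elementary abelian $q$-group for some prime $q$.

By primitivity, the center of $E$ is $Z$. Hence $|E/Z|=q^{2m}$ with $m\ge1$, and the irreducible constituents of $E$ on $\mathbb C^d$ have dimension $q^m$. The group $A_n$ acts irreducibly on $E/Z$. By (F2) and parity, $2m\ge n-1$. Thus $d\ge2^{(n-1)/2}>2n-6$, a contradiction. ∎

Call a finite group $F$ with a surjection $\varphi:F\to A_n$ *minimal* if no proper subgroup maps onto $A_n$. Its kernel $M$ lies in the Frattini subgroup and is therefore nilpotent. Moreover $F$ is perfect, and every proper normal subgroup lies in $M$. So every nontrivial quotient of $F$ maps onto $A_n$. In particular, $F$ acts trivially on any set of fewer than $n$ points.

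**Lemma 7.** *Let $n\ge9$ be odd, and let $F\subseteq O(d)$ be minimal, with $d\le2n-6$. Its moved space $W$ is absolutely irreducible, and one of the following holds.*

1. *$F\cong A_n$, and $W$ is the standard representation.*
2. *$\dim W=n$, and each $f\in F$ acts as a signed permutation matrix whose underlying permutation has the cycle type of $\varphi(f)$.*
3. *$n\in\{9,11\}$, $F\cong2.A_n$, and $W$ is one of the exceptions in (F3).*

*Proof.* Consider a nontrivial irreducible constituent of $\mathbb C^d$. If $M$ acts on it by scalars, the image of $F$ is a perfect central extension of $A_n$, and (F3) applies. Otherwise, by Lemma 6, $F$ transitively permutes $t>1$ summands, and so $t\ge n$. In both cases the dimension is at least $n-1>d/2$. There is thus only one nontrivial constituent, namely $W\otimes\mathbb C$. The scalar case gives 1 or 3.

In the other case the summands are lines, since $d<2n$. The group $M$ is not transitive on them, because a stabilizer would then map onto $A_n$. So it has at least $n$ orbits, all of equal size, and therefore fixes every line. By (F3), the permutation character of $A_n$ on the lines is the trivial character plus the standard one. Hence $t=n$, the action is doubly transitive, and the cycle types are the natural ones.

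The characters of $M$ on the lines are not all equal, so by double transitivity they are distinct. Complex conjugation permutes them and commutes with $A_n$, so it fixes each one. The lines are therefore real and orthogonal, which gives 2. ∎

**Proof of Proposition 3.** An element of cost at most one has order at most two, which settles $n=3$. Let $n\ge5$, and suppose that a lift $g$ of an $n$-cycle has cost at most $n-2$.

*Reduction.* By Lemmas 3 and 5, we may assume that the cover is a finite subgroup of one orthogonal group. Replace $g$ by $g^2$. It still lifts an $n$-cycle, and it has determinant one. Its cost is then even, so

$$\operatorname{rank}(g-I)\le n-3.\tag{5}$$

If $n\le11$, then $n$ is a power of a prime $p$, and we also replace $g$ by its $p$-part. Relabel the points so that $\varphi(g)=c=(1\,2\,\cdots\,n)$.

Let $g'$ be the conjugate of $g$ by a lift of $(1\,2)$, and put $c'=\varphi(g')$. Since $c'c^{-1}=(1\,2)(2\,3)$, the cycles $c,c'$ generate $A_n$. They are not conjugate in $A_n$, because the centralizer of $c$ in $S_n$ is $\langle c\rangle\subseteq A_n$.

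Let $K=\langle g,g'\rangle$, acting on its moved space of dimension $d\le2n-6$. Let $N$ be the kernel of $K\to A_n$.

*The case $n=5$.* Here $g,g'$ are plane rotations through the same angle and $d\le4$. This contradicts Lemma 4.

*The case $n\ge13$.* Apply Lemma 7 to a minimal subgroup of $K$. It contains a lift $\tau$ of a 3-cycle with cost two; in case 2, take the fourth power of any lift. After conjugation in $K$, we may assume $\varphi(\tau)=(1\,2\,3)$.

The group $K'=\langle g,\tau\rangle$ still maps onto $A_n$, but by (5) its moved space $W$ has dimension at most $n-1$. By Lemma 7, every minimal subgroup of $K'$ is a copy of $A_n$ acting on all of $W$ by the standard representation.

Let $P$ be any Sylow subgroup of the kernel of $K'\to A_n$. By the Frattini argument, its normalizer contains a minimal subgroup $F$. The group $PF$ is primitive on $W\otimes\mathbb C$, since $F$ is irreducible and acts trivially on sets of fewer than $n$ points. Lemma 6 shows that $P$ consists of scalars.

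The whole kernel therefore lies in $\{\pm I\}$. On $W$, the element $g$ is then plus or minus an $n$-cycle in the standard representation. Since $n$ is odd, neither has eigenvalue one. This contradicts (5).

*The cases $n=7,9,11$.* Let $P$ be a Sylow $p$-subgroup of $N$, and choose a minimal subgroup $F$ in its normalizer. The group $PF$ contains a Sylow $p$-subgroup of $K$. So $g$ and $g'$ are conjugate in $K$ to elements $uf$ and $u'f'$, with $u,u'\in P$ and $f,f'\in F$.

Since $|P|$ is odd, its nontrivial isotypic components in $\mathbb C^d$ come in pairs of distinct complex conjugates. There are at most $n-3$ pairs, and each component has dimension at most $n-3$. Hence $F$ preserves every pair and, being perfect, every component.

Suppose first that $n=9$ or $11$. By Lemma 7, $F$ acts trivially on these components. Thus $P$ fixes the moved space $W$ of $F$ pointwise. It follows that $f,f'$ are $p$-elements satisfying (5). In cases 1 and 2 of Lemma 7, the fixed space of $f$ in $W$ has codimension at least $n-1$. So only case 3 remains.

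For $n=11$, the group $\langle f\rangle$ is a Sylow subgroup of $F$ of order 11. Its normalizer maps onto the corresponding normalizer in $A_{11}$. Hence $f$ is conjugate to $f^j$ for every nonzero square $j$ modulo 11. Since $f$ is real and $-1$ is not a square, all ten primitive eleventh roots of unity are eigenvalues. This contradicts (5).

For $n=9$, put $\zeta=e^{2\pi i/9}$. A 9-cycle has eigenvalues $\zeta^{\pm1},\dots,\zeta^{\pm4}$ in the standard representation. Its odd-order lift has spin eigenvalues $\zeta^{(\pm1\pm2\pm3\pm4)/2}$. In the half-spin representation with an odd number of minus signs, the exponents are $\pm1,\dots,\pm4$, so the cost is eight. An odd permutation exchanges both the two half-spin representations and the two classes of 9-cycles. Therefore one of $f,f'$ has cost eight, contradicting (5).

Finally let $n=7$. The irreducible constituents of $P$ have dimension at most four, so they are one-dimensional. Thus $P$ acts by scalars on each isotypic component and commutes with $F$. The Sylow 7-subgroup of $F\cap N$ lies in $P$, so it is central in $F$. Factoring out the rest of the nilpotent group $F\cap N$ and using (F3), we see that it is trivial. Hence $f$ has order seven and, as above, is conjugate in $F$ to $f^2$.

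Choose a complex eigenspace $E$ of $u$ on which $f\ne I$. It is $F$-invariant, so the spectrum of $f$ on $E$ is invariant under squaring.

- If $u=I$ on $E$, then $E$ is real, and all six primitive seventh roots of unity occur.
- Otherwise $E\ne\bar E$, so $\dim E\le4$, and (F4) gives $\dim E=4$. Then $f$ has four distinct eigenvalues on $E$. So $uf-I$ has rank at least three on each of $E$ and $\bar E$.

In both cases $g$ has cost at least six, contradicting (5). ∎

### A.3 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** The upper bounds are in Section 3. For one layer and odd $n$, Propositions 2 and 3 give $k\ge n-1$. For even $n$, restrict the tokens to $S_{n-1}$.

It remains to exclude a $(2,1)$-network for $n\ge6$. Under a constant token, each first-layer head eventually applies a fixed affine map whose linear part $A$ is a symmetric contraction. The spectrum of $A^2$ lies in $[0,1]$, and boundedness excludes drift in its fixed space. So the first-layer states converge along even times and along odd times. The windows then converge along even times too, and Lemma 2 applies with $r=2$.

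The cycles $(1\,2\,3\,4\,5)$ and $(2\,3\,4\,5\,6)$ generate $A_6$. Both are squares, so they have lifts of cost at most two. The sixth powers of these lifts have the same labels and have determinant one in every block. By Lemma 3, the closed group they generate covers $A_6$ through one block. Its moved space in that block has dimension at most four, contradicting Lemma 4. ∎

**Proof of Corollary 1.** We may assume that $n\ge3$ is odd. Lemma 1 and (4) use only that the transitions are contractions. With $r=1$, they give a cover of $S_n$ and a lift $g$ of an $n$-cycle with $\operatorname{rank}(g_j-g_j^\top)\le2k$. Since $g_j^2-I=g_j(g_j-g_j^\top)$, the element $g^2$ has cost at most $2k$. It also lifts an $n$-cycle, so $2k\ge n-1$. ∎

### A.4 Proof of Theorem 2

We first show that a finite-state layer forgets the order of two suitable blocks within a bounded time. Words are read from left to right.

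**Lemma 8.** *For every $R\ge1$ there are an integer $\mu\ge1$ and a word $z$ in two letters with the following property. Let $U,V$ be affine maps that send a finite set $\mathcal O$ into itself. Suppose each linear part is a contraction that differs from a scalar matrix by rank at most $R$. Then the words $U^\mu V^\mu z$ and $V^\mu U^\mu z$ act identically on $\mathcal O$.*

*Proof.* Restrict to the affine hull of $\mathcal O$, where $U,V$ generate a finite semigroup. Both linear parts and their transposes act as their respective scalars on a subspace of codimension at most $d=4R$. The space thus splits orthogonally into invariant pieces of dimension at most $d$, and we may treat each piece separately.

Let $W_0$ be the subspace of vectors whose length is preserved by the linear part of every word. It is invariant. Since the maps are contractions acting orthogonally on $W_0$, the complement $W_1=W_0^\perp$ is invariant too.

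On $W_0$, the affine maps generate a finite group of isometries, which has a fixed point. By Jordan's theorem, this group has an abelian normal subgroup whose index is bounded in terms of $d$. Hence $U^\mu$ and $V^\mu$ commute on $W_0$ for some $\mu=\mu(d)$. It remains to find a word $z$ whose linear part vanishes on $W_1$.

Fix an infinite word containing every finite word as a factor, and let $w_i$ be its prefix of length $i$. The equations $\|w_iv\|^2=\|v\|^2$ are polynomial in $v\in\mathbb R^d$ and the two linear parts; smaller pieces are padded with zeros. By Hilbert's basis theorem, the first $i_0=i_0(d)$ equations imply all of them.

Suppose $w_{i_0}$ preserves the length of some nonzero $v\in W_1$. Then all shorter prefixes do, and hence all prefixes do. But the orbit of $v$ is finite, and every nonzero vector of $W_1$ is shortened by some word. Concatenating such words gives one word that sends the entire orbit to vectors shorter than $v$. This word occurs in the infinite word, a contradiction.

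Thus $w_{i_0}$ is a strict contraction on $W_1$. It has finitely many distinct powers, so it is nilpotent there. Take $z=w_{i_0}^d$. ∎

**Proof of Theorem 2.** The upper bounds are in Section 3. We must exclude finite-state $(2,k)$-networks and $(3,1)$-networks.

Take $\mu,z$ from Lemma 8 with $R=10k$. Let $p>2\mu$ be a prime that is large in terms of $k$, and let $n\ge p+1$. Let $x,y$ be the standard unipotent generators of the simple group $G=PSL_2(p)\subseteq S_n$. Define the words

$$z_0=x\,x\,x^{-1}x^{-1}y\,y\,y^{-1}y^{-1},\qquad U=x\,x\,z_0,\qquad V=y\,y\,z_0.$$

We feed the network $z_0$, followed by words in $U,V$.

*The blocks $U,V$ act on the penultimate layer by fixed affine maps.* This is immediate for two layers. For $(L,k)=(3,1)$, restrict each column of each first-layer head to the affine hull of its reachable values.

The linear part of a doubled token is positive semidefinite and has finitely many powers, so it is an orthogonal projection. Any two such projections $P,Q$ commute, since otherwise $PQP$ has an eigenvalue in $(0,1)$. The linear part of $z_0$ is therefore the projection onto the common fixed space of its four doubled tokens. By finiteness, none of them causes drift in that space. So $U$ and $V$ both fix the first-layer state reached after $z_0$. Each block then always gives the second layer the same inputs, which proves the claim.

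*A commutator has cheap lifts.* Apply Lemma 8 to each column of the penultimate layer. From every $s$ reached in this way, the words

$$\ell=U^\mu V^\mu z,\qquad\ell'=V^\mu U^\mu z$$

lead to the same point. Their lengths depend only on $k$. The element $\delta=\pi(\ell)^{-1}\pi(\ell')$ is nontrivial, because $x^{2\mu}$ and $y^{2\mu}$ do not commute.

Carry out the construction of Section A.1 on these points, with $U,V$ as letters. For any word $w$ in $U,V$, view $w$ as an arrow from $s_0$, followed by $\ell$ or $\ell'$. Choose an arrow $q$ from their common endpoint back to $s_0$, and put $a=eq\ell we$ and $b=eq\ell'we$. Then $a^{-1}b$ has label $\pi(w)^{-1}\delta\pi(w)$, and $\pi(w)$ ranges over all of $G$.

In head $j$, the linear parts of $\ell,\ell'$ differ from $\gamma I,\gamma'I$ by rank at most $R'$, where $\gamma,\gamma'\ge0$ and $R'$ depends only on $k$. Hence $\operatorname{rank}(\gamma'a_j-\gamma b_j)\le2R'$. There are three cases.

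- If $\gamma=\gamma'>0$, then $\operatorname{rank}(a_j^{-1}b_j-I)\le2R'$.
- If $\gamma\ne\gamma'$, then $\gamma'a_j-\gamma b_j$ is invertible, so $\dim V_j\le2R'$.
- If $\gamma=\gamma'=0$, then $\dim V_j=\operatorname{rank}a_j\le R'$.

Every conjugate of $\delta$ therefore has a lift of cost at most $2R'$.

*Conclusion.* For large $p$, every nontrivial element of $PSL_2(p)$ has four conjugates that generate the group (Guralnick and Saxl, 2003). By Lemma 3 and (F1), $G$ is then a quotient of a finite subgroup of $O(8R')$. Jordan's theorem bounds the order of a nonabelian simple quotient of such a group in terms of $R'$. This is impossible for large $p$. ∎
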